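\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dep}{\mathcal{T}}
\newcommand{\dom}[1]{\mathsf{dom}(#1)}
\newcommand{\body}[1]{\mathsf{body}(#1)}
\newcommand{\head}[1]{\mathsf{head}(#1)}
\newcommand{\fr}[1]{\mathsf{fr}(#1)}
\newcommand{\out}[1]{\mathsf{out}(#1)}
\newcommand{\req}[1]{\mathsf{req}(#1)}
\newcommand{\CT}{\mathsf{CT}^{\mathsf{res}}_{\forall\forall}}

\title{All-Instances Restricted Chase Termination:\\
A Short Proof for Guarded and Sticky Single-Head TGDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a finite set of tuple-generating dependencies (TGDs), is every fair
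restricted chase derivation finite, whatever the input database? Gogacz,
Marcinkowski and Pieris proved that this is decidable in elementary time for
guarded and for sticky sets of constant-free single-head TGDs. We give a short,
self-contained proof of their theorem. Its starting point is that the answer does
not change if the atoms of the database are not allowed to block rule
applications. As a result, we need no reduction to acyclic databases, no monadic
second-order logic, and no automata on infinite objects. For the same two classes,
the proof gives explicit upper bounds: doubly exponential time in the guarded
case, and exponential space in the sticky case.
\end{abstract}

\section{Introduction}\label{sec:intro}

The chase repairs a database that violates a set of tuple-generating dependencies
(TGDs) by adding the atoms that they demand, inventing new terms where needed. Its
result is a universal model, which is why it underlies data exchange and query
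answering under constraints~\cite{CaGK13,DeNR08,FKMP05}. The \emph{oblivious}
chase applies a TGD to every match of its body. The \emph{restricted} chase skips
a match if the head is already satisfied. In the restricted chase an atom can
therefore both enable and block later applications, and the order of applications
matters.

\subsection{The Termination Problem}

One would like to know in advance that the chase stops on every database. This is
undecidable in general~\cite{GoMa14}, and for the restricted chase with arbitrary
multi-head TGDs it is $\Pi^1_1$-complete~\cite{CGLT25}. Attention has thus turned
to well-behaved classes, above all guarded~\cite{CaGK13} and sticky~\cite{CaGP12}
sets of TGDs. For the oblivious chase, these were settled in~\cite{CaGP15}
and~\cite{CaPi19}, respectively.

For the restricted chase, Lecl\`ere, Mugnier, Thomazo and Ulliana~\cite{LMTU19}
proved decidability for linear single-head TGDs. Gogacz, Marcinkowski and
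Pieris~\cite{GMP20,GMP23} proved it, with an elementary time bound, for guarded
and for sticky single-head TGDs. This is the theorem that we prove again; we know
of no proof other than theirs.\footnote{Our comparisons refer to the arXiv text
of~\cite{GMP20}, including its appendix.} More recently, Gerlach, Larroque,
Marcinkowski and Ostropolski-Nalewaja~\cite{GLMO25} solved the linear multi-head
case.

\subsection{The Obstacles}

\paragraph{Fairness.} An infinite derivation refutes termination only if it is
fair, that is, if it eventually repairs every violation. For single-head TGDs this
requirement can be dropped~\cite{GMP20}.

\paragraph{Finding the Database.} The larger obstacle is the quantification over
databases. For the oblivious chase, more facts can only cause more applications,
and one saturated \emph{critical} database suffices~\cite{Marn09}. On a saturated
database the restricted chase does nothing at all. Much of~\cite{GMP20} is
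therefore spent on building databases that enable a derivation without blocking
it. In the guarded case, this is the Treeification Theorem: the database is
unravelled into an acyclic one, the derivation is simulated there by a parallel
chase on multisets, and a restricted derivation is extracted again. The problem is
then expressed in monadic second-order logic over infinite trees. In the sticky
case, an infinite path-like derivation, called a caterpillar, is made connected
and free, then uniformly connected by means of a B\"uchi automaton, and finally
finitary by identifying terms.

\subsection{Summary of Contributions}

For constant-free single-head TGDs, we show that all-instances restricted chase
termination is in \textsc{2ExpTime} for guarded sets (Theorem~\ref{thm:guarded}),
and in \textsc{ExpSpace} for sticky sets (Theorem~\ref{thm:sticky}). The only
outside results that we use are K\"onig's Lemma and, for the space bound,
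Savitch's Theorem.

In Section~\ref{sec:fair}, we remove both obstacles with one observation: an atom
can block only finitely many steps of a derivation. This is the reason why
fairness is harmless in~\cite{GMP20}. We apply it also to the database, and
conclude that \emph{blocking by database atoms can be ignored}. From then on, any
finite set of missing atoms may simply be added to the database.

In Section~\ref{sec:guarded}, we treat guarded TGDs. We keep the descendants of
one database atom, and add all atoms over its terms to the database. This replaces
treeification. It remains to decide whether certain \emph{finite} trees can be
arbitrarily large, which is done by a bottom-up computation.

In Section~\ref{sec:sticky}, we treat sticky TGDs. We cut an infinite path of a
derivation into finite pieces, called laps, and show that non-termination amounts
to a cycle of laps. Finitely many copies of its side atoms suffice to repeat such
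a cycle forever.

\paragraph{Borrowed Ideas.} Besides the observation above, we take
from~\cite{GMP20} the description of derivations by an acyclic precedence relation
(their chaseable sets). We also take from there the ingredients of the sticky
case: following a relay of nulls, discarding equalities that the rules do not
force, and remembering past atoms only through the terms still in use. Finite
repeatable patterns witness non-termination in the linear case in~\cite{LMTU19}.
A chase of the critical database with a weakened blocking test gives a sufficient
condition for termination in~\cite{CaDK17}, and a modified notion of derivation
from a single atom is used for linear TGDs in~\cite{GLMO25}. Our way of
summarizing a tree is that of Knuth's circularity test for attribute
grammars~\cite{Knuth}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Instances.} We fix disjoint countably infinite sets of \emph{terms} and
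\emph{variables}. The $p$-th argument of an atom $\alpha$ is $\alpha[p]$. An
\emph{instance} is a set of atoms over terms, and a \emph{database} is a finite
instance. We write $\dom{\cdot}$ for the set of terms of an atom or instance. A
\emph{renaming} is an injective map on terms. As in~\cite{GMP20}, TGDs contain no
constants. The chase is thus invariant under renamings, and we need not
distinguish constants from nulls.

\paragraph{Single-Head TGDs.} A \emph{TGD} $\sigma$ is a constant-free sentence
$\forall \bar x \forall \bar y\,(\phi(\bar x,\bar y) \to \exists \bar z\,
\psi(\bar x,\bar z))$, where $\phi = \body{\sigma}$ is a conjunction of atoms,
viewed as a set, and $\psi = \head{\sigma}$ is one atom. The variables shared by
body and head form the \emph{frontier} $\fr{\sigma}$, and the other head variables
are \emph{existential}. Throughout, $\dep$ is a finite set of TGDs, no two of
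which share a variable, and $w$ is the largest arity in $\dep$. Predicates outside
$\dep$ play no role in the chase, and we ignore them.

\paragraph{Guardedness.} The set $\dep$ is \emph{guarded} if each of its TGDs has
a body atom containing all body variables. We fix one such atom, the \emph{guard}.
The class of guarded sets is $\mathbb{G}$.

\paragraph{Stickiness.} The \emph{marked} variables form the least set of body
variables with the following property. A body variable $x$ of $\sigma \in \dep$ is
marked if it is absent from $\head{\sigma}$, or if some body atom in $\dep$ with
the predicate of $\head{\sigma}$ has marked variables at all positions where
$\head{\sigma}$ has $x$. The set $\dep$ is \emph{sticky} if no marked variable
occurs twice in a body. The class of sticky sets is $\mathbb{S}$.

\paragraph{K\"onig's Lemma.} An infinite forest with finitely many roots, in which
each node has finitely many children, has an infinite branch.

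\section{The Chase Procedure}\label{sec:chase}

A \emph{request} is a pair $\rho = (\sigma,f)$, where $\sigma \in \dep$ and $f$
maps $\fr{\sigma}$ to terms, called the terms of $\rho$. An atom \emph{meets}
$\rho$ if it equals $f'(\head{\sigma})$ for some extension $f'$ of $f$.

A \emph{step} is a pair $s = (\sigma,h)$, where $h$ maps all variables of
$\sigma \in \dep$ to terms, and sends the existential ones to distinct terms that
do not occur in $h(\body{\sigma})$. We say that $s$ \emph{creates} the latter
terms. The body, output and request of $s$ are
\[
\body{s} = h(\body{\sigma}), \qquad \out{s} = h(\head{\sigma}), \qquad
\req{s} = (\sigma,h_{|\fr{\sigma}}).
\]
A head is a single atom that contains every frontier variable. Hence:

\begin{fact}\label{fact:meet}
The output of a step meets its request. An atom meets at most one request per TGD.
If $\alpha$ meets $\rho$, then $\alpha$ contains all terms of $\rho$, and
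$g(\alpha)$ meets $g(\rho)$ for every map $g$ on terms.
\end{fact}

We define the restricted chase together with the relaxation that we shall work
with.

\begin{definition}\label{def:run}
A finite or infinite sequence of steps $s_1,s_2,\ldots$ is a \emph{run} from an
instance $I$ if:
\begin{itemize}
\item[(R1)] $\body{s_i} \subseteq I \cup \{\out{s_j} : j<i\}$ for each $i$;
\item[(R2)] no term is created by two steps, and no term of $I$ is created;
\item[(R3)] $\out{s_j}$ does not meet $\req{s_i}$ whenever $j<i$.
\end{itemize}
It is a \emph{(restricted chase) derivation} if, in addition:
\begin{itemize}
\item[(R4)] no atom of $I$ meets any $\req{s_i}$.
\end{itemize}
Its \emph{result} is $I$ together with all outputs. A derivation is \emph{fair} if
its result satisfies $\dep$.
\end{definition}

By (R1) and (R2), a term does not occur before the step that creates it. So a
derivation is the usual sequence of applications of active triggers, up to the
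names of nulls, and it is fair exactly when no trigger stays active forever.
Fact~\ref{fact:meet} and (R3) give:

\begin{fact}\label{fact:finite}
The steps of a run have pairwise distinct outputs and pairwise distinct requests.
Consequently, any atom meets the requests of at most $|\dep|$ of these steps.
\end{fact}

We say that $\dep$ \emph{diverges} if some database has an infinite fair
derivation. For a class $\mathbb{C}$, the all-instances termination problem is the
following.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\CT(\mathbb{C})$\\
{\small INPUT}: & A set $\dep \in \mathbb{C}$.\\
{\small QUESTION}: & Is every fair derivation from every database finite?
\end{tabular}}
\end{center}

\section{The Relaxation Theorem}\label{sec:fair}

Neither fairness nor (R4) affects our problem. The implication
$(2) \Rightarrow (1)$ below is the Fairness Theorem of~\cite{GMP20}. We prove it
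by merging two derivations.

\begin{theorem}[Relaxation]\label{thm:relax}
For a finite set $\dep$ of single-head TGDs, the following are equivalent:
\begin{enumerate}
\item $\dep$ diverges.
\item Some database has an infinite derivation.
\item Some database has an infinite run.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $(1) \Rightarrow (3)$ is trivial.

$(3) \Rightarrow (2)$. Let $s_1,s_2,\ldots$ be an infinite run from a database
$D$. By Fact~\ref{fact:finite}, there is $n$ such that no atom of $D$ meets
$\req{s_i}$ for any $i>n$. Then $s_{n+1},s_{n+2},\ldots$ is a derivation from the
database $D \cup \{\out{s_1},\ldots,\out{s_n}\}$.

$(2) \Rightarrow (1)$. Let $s_1,s_2,\ldots$ be an infinite derivation from $D$,
with result $I$. We may assume that infinitely many terms are absent from $I$.
There is a fair derivation $t_1,t_2,\ldots$ from $I$, possibly finite or empty. To
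get one, go through a list in which each pair of a TGD and an assignment of terms
to its body variables occurs infinitely often, and perform a step whenever the
body is present and the request is not yet met.

Choose $n_1<n_2<\cdots$ such that $n_k \geq i$ whenever
$\out{s_i} \in \body{t_k}$ or $\out{t_k}$ meets $\req{s_i}$. This is possible by
Fact~\ref{fact:finite}. Insert each $t_k$ immediately after $s_{n_k}$. The merged
sequence satisfies (R1), (R2) and (R4) with respect to $D$. It also satisfies
(R3): both sequences keep their order, no $\out{s_i}$ meets $\req{t_k}$ because
$\out{s_i} \in I$, and $\out{t_k}$ meets no $\req{s_i}$ with $i>n_k$. Its result
is that of $t_1,t_2,\ldots$, so it is fair.
\end{proof}

\begin{example}
Take the TGD $P(x,y) \to \exists z\, P(y,z)$ and the database $\{P(a,a)\}$. No
derivation can make a single step. There is, however, a run with outputs
$P(a,c_1),P(c_1,c_2),\ldots$, and it becomes a derivation once $P(a,c_1)$ is moved
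into the database.
\end{example}

\section{Chase Termination \& Guardedness}\label{sec:guarded}

In this section $\dep$ is guarded, and our goal is:

\begin{theorem}\label{thm:guarded}
For constant-free single-head TGDs, $\CT(\mathbb{G})$ is in \textsc{2ExpTime}.
\end{theorem}

We first show that $\dep$ diverges exactly when certain finite trees can be
arbitrarily large. We then observe that these trees are generated by finitely many
productions.

\subsection{Non-Termination via Feasible Trees}

The guard of a step $(\sigma,h)$ is the image under $h$ of the guard of $\sigma$.

\begin{definition}
A \emph{chase tree} $X$ is a finite tree whose root is labeled with an atom
$\alpha_X$, and whose other nodes, the \emph{steps of $X$}, are labeled with
steps. The guard of each step is the output of its parent, or $\alpha_X$ if the
parent is the root. No term is created at two nodes, and no term of $\alpha_X$ is
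created.
\end{definition}

Every term of a step is created by it or occurs in its guard. By induction:

\begin{fact}\label{fact:local}
Every term of a step of $X$ occurs in $\alpha_X$, or is created by that step or by
one of its ancestors.
\end{fact}

An \emph{object} is an atom or a request. A step \emph{mentions} its body atoms,
its output, and the requests that its output meets. An object mentioned in $X$ is
\emph{visible} in $X$ if all its terms occur in $\alpha_X$. Otherwise it contains
a term created in $X$, and we call it \emph{private} in $X$. The directed graph
$G(X)$ has the mentioned objects as vertices, and each step $s$ contributes the
edges
\[
\begin{array}{ll}
\beta \to \out{s} & \text{for each } \beta \in \body{s},\\
\rho \to \out{s} & \text{for each request } \rho \neq \req{s}
                   \text{ met by } \out{s},\\
\out{s} \to \req{s}. &
\end{array}
\]
These edges say that a step must come after its body atoms, and before any other
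output that would block it.

\begin{definition}\label{def:feasible}
A chase tree $X$ is \emph{feasible} if:
\begin{itemize}
\item[(F1)] steps at distinct nodes have distinct requests;
\item[(F2)] every private body atom is the output of a step of $X$;
\item[(F3)] $G(X)$ is acyclic.
\end{itemize}
\end{definition}

Visible body atoms need not be derived, since we can afford to put all of them in
the database.

\begin{theorem}\label{thm:trees}
For $\dep \in \mathbb{G}$, the following are equivalent:
\begin{enumerate}
\item $\dep$ diverges.
\item There are arbitrarily large feasible chase trees.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1) \Rightarrow (2)$. Take the first $n$ steps $s_1,\ldots,s_n$ of an infinite
derivation from a database $D$. The guard of each step is an atom of $D$ or the
output of an earlier step; make that atom or step its parent. This gives $|D|$
chase trees, one of which, say $X$, has at least $n/|D|$ steps. We claim that $X$
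is feasible.

Condition (F1) holds by Fact~\ref{fact:finite}. A private body atom contains a
term created in $X$. It is therefore not in $D$, so it is the output of an earlier
step. By Fact~\ref{fact:local}, applied to the tree containing that step, the step
belongs to $X$. This is (F2).

For (F3), give $\out{s_i}$ the rank $i$ and $\req{s_i}$ the rank $i+\frac12$, for
$i \leq n$, and give all other objects the rank $0$. If $\out{s_i}$ meets
$\req{s_j}$ and $j \neq i$, then $j<i$ by (R3). Also, by (R4), no atom of $D$ is
an output. Hence every edge increases the rank.

$(2) \Rightarrow (1)$. For an atom $\alpha$, let $D_\alpha$ be the database of all
atoms with terms in $\dom{\alpha}$. Let $X$ be feasible, with root atom $\alpha$.
If $s,t$ are distinct steps of $X$ and $\out{t}$ meets $\req{s}$, then by (F1) the
graph $G(X)$ contains the path
\[
\out{s} \to \req{s} \to \out{t}.
\]
In particular, by (F3), distinct steps have distinct outputs. List the steps in
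the order in which their outputs appear in a topological order of $G(X)$. The
displayed path gives (R3). Each body atom is visible, and so lies in $D_\alpha$,
or is an earlier output by (F2). This gives (R1), while (R2) holds in every chase
tree. The list is thus a run from $D_\alpha$.

There are finitely many atoms up to renaming, so some $D_\alpha$ has arbitrarily
long runs. If created terms are drawn in order from a fixed list, then the finite
runs from $D_\alpha$ form a finitely branching tree under the prefix order.
K\"onig's Lemma gives an infinite run, and Theorem~\ref{thm:relax} applies.
\end{proof}

\subsection{Deciding $\CT(\mathbb{G})$ via Summaries}

A subtree interacts with the rest of a tree only through its visible objects.
Accordingly, the \emph{summary} of a feasible tree $X$ consists of:
\begin{itemize}
\item the atom $\alpha_X$;
\item three sets: the visible requests, the visible body atoms, and the visible
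outputs of the steps of $X$;
\item the set of pairs $(o,o')$ of visible objects such that $G(X)$ has a nonempty
path from $o$ to $o'$.
\end{itemize}

\begin{lemma}\label{lem:compose}
Let $X$ be a chase tree whose root has the children $s_1,\ldots,s_k$. Let $X_i$ be
the subtree at $s_i$, with its root relabeled by $\out{s_i}$.
\begin{enumerate}
\item If $X$ is feasible, then $k \leq |\dep|$ and every $X_i$ is feasible.
\item If every $X_i$ is feasible, then $\alpha_X$, the steps $s_i$ and the
summaries of the $X_i$ determine whether $X$ is feasible and, if so, its summary.
Both are computable in time polynomial in these data and $\dep$.
\end{enumerate}
\end{lemma}

The proof is a direct check, given in Appendix~\ref{app:guarded}.

\begin{proof}[Proof of Theorem~\ref{thm:guarded}]
A \emph{type} is a summary up to renaming. If $\dep$ has size $N$, then there are
at most $m = 2Nw^w$ objects over $w$ given terms. So there are at most
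$M = m \cdot 2^{3m+m^2}$ types, which is doubly exponential in $N$.

Consider an atom $\alpha$ and steps $s_1,\ldots,s_k$ with guard $\alpha$ that use
distinct TGDs and create disjoint sets of terms. Consider also summaries with root
atoms $\out{s_1},\ldots,\out{s_k}$, of types $\tau_1,\ldots,\tau_k$. If
Lemma~\ref{lem:compose}(2) accepts these data and returns a summary of type
$\tau$, we call $\tau \to \tau_1 \cdots \tau_k$ a \emph{production}. Up to
renaming, the data are given by $\alpha$ and by at most one type for each TGD, so
there are at most $m(M+1)^{|\dep|}$ cases to try.

By Lemma~\ref{lem:compose}, the types of a feasible tree and of its immediate
subtrees form a production. Conversely, take a production and any feasible trees
of types $\tau_1,\ldots,\tau_k$. Rename them so that their root atoms are the
$\out{s_i}$ and their created terms are used nowhere else, and attach them at the
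$s_i$. By the lemma, this gives a feasible tree of type $\tau$. We can therefore
compute all types and productions by a least fixpoint iteration, starting with
$k=0$, in doubly exponential time.

Draw an arc from $\tau$ to each $\tau_i$, for every production. If this graph is
acyclic, then feasible trees have height at most $M$ and degree at most $|\dep|$,
so their size is bounded. An arc from $\tau$ to $\tau'$ lets us extend any
feasible tree of type $\tau'$ to a larger one of type $\tau$. So if the graph has
a cycle, the size is unbounded. By Theorem~\ref{thm:trees}, $\dep$ diverges if and
only if the graph has a cycle.
\end{proof}

\section{Chase Termination \& Stickiness}\label{sec:sticky}

In this section $\dep$ is sticky, and our goal is:

\begin{theorem}\label{thm:sticky}
For constant-free single-head TGDs, $\CT(\mathbb{S})$ is in \textsc{ExpSpace}, and
hence in \textsc{2ExpTime}.
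\end{theorem}

Again we reduce divergence to the existence of a cycle in a finite graph.
Stickiness is used once, to show that all joins along a path of a derivation take
place on at most $w$ terms.

\subsection{Non-Termination via Laps}

Fix a set $K$ of $w$ terms, on which the joins will take place. A
\emph{$K$-renaming} is a renaming that is the identity on $K$. A \emph{pointed
atom} is a pair $(\alpha,c)$ with $c \in \dom{\alpha}$.

\begin{definition}\label{def:lap}
Let $(\alpha_0,c)$ be a pointed atom, and let $s_1,\ldots,s_m$, with $m \geq 1$,
be steps with outputs $\alpha_1,\ldots,\alpha_m$. A term is \emph{fresh at $i$} if
it occurs in none of $K,\alpha_0,s_1,\ldots,s_{i-1}$. The steps form a \emph{lap}
from $(\alpha_0,c)$ to $(\alpha_m,c')$ if $s_m$ creates $c'$ and, for each $i$:
\begin{itemize}
\item[(L1)] $\body{s_i}$ consists of $\alpha_{i-1}$ and of \emph{side atoms}, each
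of whose terms is in $K$ or fresh at $i$; the terms created by $s_i$ are fresh
at~$i$;
\item[(L2)] $\req{s_i}$ contains $c$, and is met by none of
$\alpha_0,\ldots,\alpha_{i-1}$.
\end{itemize}
The vertices of the \emph{lap graph} are the pointed atoms up to $K$-renaming. It
has an edge from one vertex to another if there is a lap from the first to the
second.
\end{definition}

The lap graph is finite. The term $c$ makes consecutive laps independent: an atom
produced before $c$ was created cannot meet a request that contains $c$.

\begin{theorem}\label{thm:laps}
For $\dep \in \mathbb{S}$, the following are equivalent:
\begin{enumerate}
\item $\dep$ diverges.
\item The lap graph has a cycle (possibly a loop).
\end{enumerate}
\end{theorem}

The next two subsections prove the two implications.

\subsection{Implication 1: From a Derivation to a Cycle}

Fix an infinite derivation from a database $D$.

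\paragraph{Step 1: Extract a Path.} The outputs are distinct, so infinitely many
terms are created. List the terms of the result in order of appearance. The
\emph{parent} of a created term is the latest term in the request of the step that
creates it, if this request has any terms. Since requests are distinct, only
finitely many steps have all the terms of their request in a given finite set. So
the forest of terms has finitely many roots, and each term has finitely many
children. K\"onig's Lemma gives created terms $c_0,c_1,\ldots$ such that $c_k$
occurs in the request of the step that creates $c_{k+1}$.

Follow $c_k$ backwards from that step. It is the value of a frontier variable,
which occurs in a body atom $\gamma$ at some position $p$. The image of $\gamma$
contains $c_k$, so it is not in $D$, and is the output of an earlier step. If the
head of that step's TGD has a frontier variable at position $p$, we repeat the
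argument with this variable. Otherwise we have reached the step that creates
$c_k$.

Joining these finite paths gives a subsequence $s_0,s_1,\ldots$ of the derivation,
with $s_i = (\sigma_i,h_i)$ and $\alpha_i = \out{s_i}$. For each $i \geq 1$ it
also gives an atom $\gamma_i \in \body{\sigma_i}$ and a position $p_i$ such that
$h_i(\gamma_i) = \alpha_{i-1}$, the variable $x_i = \gamma_i[p_i]$ is in
$\fr{\sigma_i}$, and
\begin{equation}\label{eq:thread}
\head{\sigma_i}[p_{i+1}] \text{ is either } x_i \text{ or an existential
variable.}
\end{equation}
In the second case we call $i$ a \emph{handover}. There are infinitely many
handovers.

\paragraph{Step 2: Confine the Joins to $K$.} Suppose that $y$ occurs twice in
$\body{\sigma_i}$. By stickiness, $y$ is unmarked. By the definition of marking,
$y$ then occurs in $\head{\sigma_i}$ at a position where $\gamma_{i+1}$ has an
unmarked variable $y'$, and $h_{i+1}(y') = h_i(y)$. By induction, $h_i(y)$ occurs
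in $\alpha_j$ for all $j \geq i$. An atom has at most $w$ terms, so there are at
most $w$ such values $h_i(y)$ along the entire path. After renaming the
derivation, we may assume that they all lie in $K$. After dropping a finite prefix
of the path, we may also assume that no $s_i$ creates a term of $K$.

\paragraph{Step 3: Redo the Path with Fresh Side Atoms.} Let
$\alpha'_0 = \alpha_0$, and let $g$ be the identity on $K \cup \dom{\alpha_0}$.
For $i = 1,2,\ldots$ define a step $s'_i = (\sigma_i,h'_i)$, with output
$\alpha'_i$, by
\[
h'_i(y) =
\begin{cases}
h_i(y) & \text{if } h_i(y) \in K,\\
\alpha'_{i-1}[p] & \text{if } h_i(y) \notin K \text{ and } y = \gamma_i[p],\\
u_{i,y} & \text{otherwise.}
\end{cases}
\]
Here the $u_{i,y}$ are distinct terms outside $K \cup \dom{\alpha_0}$, and we put
$g(u_{i,y}) = h_i(y)$. By Step~2, a variable in the second case occurs only once
in the body, and existential variables fall under the third case. So $s'_i$ is a
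well-defined step, and the body atoms other than $\gamma_i$ receive only terms of
$K$ and terms $u_{i,y}$. Wherever $\alpha_{i-1}$ has a term of $K$, the atom
$\alpha'_{i-1}$ has the same term. Hence $h'_i(\gamma_i) = \alpha'_{i-1}$, and the
new steps satisfy (L1).

By induction, $g \circ h'_i = h_i$ and $g(\alpha'_i) = \alpha_i$. If $\alpha'_j$
met $\req{s'_i}$ for some $j<i$, then $\alpha_j$ would meet $\req{s_i}$ by
Fact~\ref{fact:meet}, contrary to (R3).

Finally, put $d_i = \alpha'_i[p_{i+1}] = h'_{i+1}(x_{i+1})$, which is a term of
$\req{s'_{i+1}}$. By~\eqref{eq:thread}, for $i \geq 1$ the term $d_i$ is created
by $s'_i$ if $i$ is a handover, and equals $d_{i-1}$ otherwise. So for consecutive
handovers $a<b$, the steps $s'_{a+1},\ldots,s'_b$ form a lap from
$(\alpha'_a,d_a)$ to $(\alpha'_b,d_b)$. The finite lap graph thus has an infinite
walk, and therefore a cycle. \qed

\subsection{Implication 2: From a Cycle to a Run}

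Choose a lap for each edge of a cycle. Call a term of a lap \emph{imported} if it
occurs in a side atom and is not in $K$. By (L1), the imported terms, the created
terms and the set $K \cup \dom{\alpha_0}$ are pairwise disjoint. For each chosen
lap, make $w+1$ copies of its set of side atoms, by renaming the imported terms
into $w+1$ pairwise disjoint sets outside $K$. Let the database $D$ consist of all
these copies and of the initial atom of the first lap.

We build a run from $D$ by going round the cycle forever, keeping a current
pointed atom $(\alpha,c)$. At first the run is empty, and $(\alpha,c)$ is the
start of the first lap. Later, $\alpha$ is the output of the last step, and that
step creates $c$.

The next lap starts at a $K$-renaming of $(\alpha,c)$. Since $\alpha$ has at most
$w$ terms, one of the $w+1$ copies made for this lap shares no imported term with
$\alpha$. So there is a $K$-renaming of the lap that sends its start to
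$(\alpha,c)$, its side atoms to this copy, and its created terms to terms that
occur neither in $D$ nor in the run so far. Append the renamed lap, and take its
end as the new current pointed atom.

Conditions (R1) and (R2) hold by construction. For (R3), consider the request of
an appended step. By (L2), it is met neither by $\alpha$ nor by an earlier output
of this lap. It is not met by an output preceding $\alpha$ either, since it
contains $c$ and those outputs do not. We thus obtain an infinite run, and $\dep$
diverges by Theorem~\ref{thm:relax}. This completes the proof of
Theorem~\ref{thm:laps}. \qed

\subsection{Deciding $\CT(\mathbb{S})$ via Reachability}

To search for a lap, it is enough to remember the current atom, the term $c$, and
which requests over the terms still in use have been met. This gives the following
lemma, proved in Appendix~\ref{app:sticky}.

\begin{lemma}\label{lem:edges}
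Whether the lap graph has an edge from one given vertex to another is decidable in
space exponential in the size of $\dep$.
\end{lemma}

The lap graph has exponentially many vertices. We can therefore construct it, and
test it for a cycle, in exponential space. Together with Theorem~\ref{thm:laps},
this proves Theorem~\ref{thm:sticky}.

\section{Future Work}

We have proved upper bounds only, and leave open whether they are tight. The
argument also does not cover multi-head TGDs. There, one atom can take part in
blocking infinitely many steps, and fairness cannot be
dropped~\cite{GMP20,LMTU19}. Can the methods of~\cite{GLMO25} supply a substitute
for Theorem~\ref{thm:relax} for guarded or sticky multi-head TGDs?

\appendix

\section{Proofs from Section~\ref{sec:guarded}}\label{app:guarded}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
By Fact~\ref{fact:local}, a term created by a step of $X_i$ occurs only in steps
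of $X_i$. (The step $s_i$ is not one of these.) So $X_i$ is a chase tree, and:
\begin{itemize}
\item[$(*)$] an object private in $X_i$ is private in $X$, and only steps of $X_i$
mention it.
\end{itemize}

(1) The request of a step is determined by its TGD and its guard, so (F1) gives
$k \leq |\dep|$. Each $X_i$ inherits (F1) and (F3) directly, and (F2) by $(*)$.

(2) Call an object mentioned in $X$ \emph{shared} if it is private in no $X_i$. By
$(*)$, the shared objects are those that are mentioned by some $s_i$ or visible in
some $X_i$, and they include all objects visible in $X$. Thus the given data list
all shared requests, body atoms and outputs of steps of $X$.

Two steps with the same non-shared request would lie in one $X_i$, which is
feasible. So (F1) holds if and only if there is no repetition among
$\req{s_1},\ldots,\req{s_k}$ and the requests listed in the $k$ summaries.

A body atom that is private in $X_i$ is an output in $X_i$. So (F2) holds if and
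only if each shared body atom that is private in $X$ is among the shared outputs.

For (F3), let $H$ be the graph whose edges are those contributed by
$s_1,\ldots,s_k$ and the pairs listed in the summaries. Each edge of $H$ stands
for a nonempty path of $G(X)$. Conversely, take a nonempty path of $G(X)$ between
shared objects, and cut it at every shared vertex. By $(*)$, each piece is an edge
contributed by some $s_i$, or lies within a single $G(X_i)$. In both cases it
gives an edge of $H$. So $H$ and $G(X)$ have the same reachability relation on
shared objects. A cycle without shared vertices would lie within a single
$G(X_i)$, which is acyclic. Hence (F3) holds if and only if $H$ is acyclic.

Finally, the summary of $X$ is obtained by restricting the three lists, and the
transitive closure of $H$, to the objects whose terms all occur in $\alpha_X$. All
these operations take polynomial time.
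\end{proof}

\section{Proofs from Section~\ref{sec:sticky}}\label{app:sticky}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
Consider steps $s_1,\ldots,s_i$, with $i \geq 0$, that start at $(\alpha_0,c)$ and
satisfy (L1) and (L2). Their \emph{state} is $(\alpha_i,c,S_i)$, where $S_i$ is
the set of requests with terms in $K \cup \dom{\alpha_i}$ that are met by one of
$\alpha_0,\ldots,\alpha_i$.

Let $s$ be a next step that satisfies (L1). Each of its terms is in
$K \cup \dom{\alpha_i}$ or is fresh, and a request containing a fresh term is met
by none of $\alpha_0,\ldots,\alpha_i$. Therefore $s$ satisfies (L2) if and only if
$\req{s}$ contains $c$ and is not in $S_i$. For the same reason, $S_{i+1}$
consists of the requests met by $\out{s}$ and the members of $S_i$ with terms in
$K \cup \dom{\out{s}}$. So, up to $K$-renaming, the possible next steps and next
states depend only on the current state.

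Up to $K$-renaming, a state uses at most $2w$ terms and holds at most
$|\dep|(2w)^w$ requests. We can thus guess a lap step by step in exponential
space, storing only the current state. We accept when a step $s$ creates a term
$c'$ such that $(\out{s},c')$ represents the target vertex. By Savitch's
Theorem~\cite{Savitch}, nondeterministic and deterministic exponential space
coincide.
\end{proof}

\end{document}
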